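# Coverable but Slow: The Running Time of Locally Complete Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpenter and Giacobazzi showed that the programs that are locally complete for an abstract domain at a precondition admit a computably enumerable covering. We determine what coverings cost in running time. Consider a continuous domain whose closures of finite sets are uniformly decidable, and an enumerable precondition whose abstraction is decidable. A covering with computable time overhead exists exactly when the precondition is finite, or its abstraction adds finitely many inputs, or the domain has no computable strictly ascending chain of finitely generated elements. For intervals, with the even natural numbers as precondition, we obtain a nearly tight bound on multitape Turing machines. For every covering and every computable $T$, some locally complete function is computable in linear time, yet all its programs in the covering exceed time $T$ on almost all positive odd inputs. On these inputs none of them beats the Carpenter–Giacobazzi construction, with a suitable search order, by more than a logarithmic factor. For the same domain and precondition, every covering extends to one in which some linear-time function has no fastest program.

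**Keywords:** Abstract interpretation · local completeness · program repair · lower bounds · speed-up

## 1 Introduction

A programming discipline can be judged by the functions it excludes and by the algorithms it excludes. The two judgements may disagree. A discipline may express every function with a desired property and still forbid every efficient way of computing some of them. We show that this can be unavoidable when the property is the precision of an abstract interpretation.

Abstract interpretation [6] reasons about programs by replacing sets of states with descriptions taken from an abstract domain $A$. It is *complete* when this replacement does not affect the description of the result [10]. *Local completeness* [4] asks for this at one precondition $I$: the spurious inputs introduced by abstracting $I$ must not change the abstraction of the output. The programs with this property form the class $\mathbb C(A,I)$.

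### 1.1 The problem

Outside degenerate cases, $\mathbb C(A,I)$ is not computably enumerable (c.e.). Carpenter and Giacobazzi [5, Theorem 12] nevertheless construct a c.e. *covering*, a family of locally complete programs containing an equivalent of every locally complete program. It can be viewed as a language in which local completeness holds by construction, and they propose it as a basis for code repair.

Their transformation, which we call *cancellation*, withholds an output until runs on inputs from $I$ have justified it. They bound the overhead of a transformation in the opposite direction, towards incompleteness, but give no bound for cancellation. We ask whether a better covering could avoid the wait.

### 1.2 Main contribution

We first decide when the wait is avoidable. For effective domains (Section 2.2) and c.e. preconditions with decidable abstraction, Theorem 3 gives a dichotomy. Suppose that $I$ is finite, or there are finitely many spurious inputs, or $A$ has no computable ascending sequence. Then some covering costs only a constant factor and two membership tests. In all other cases, every covering exceeds every computable overhead, for some program, on almost all spurious inputs.

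Our main result concerns intervals, at preconditions such as the even natural numbers. There the function that is slowed down can be taken to be computable in *linear time* (Theorem 7). On this function and almost all spurious inputs, cancellation with a suitable search order is within a logarithmic factor of every equivalent program in the given covering (Corollary 8). In this worst-case sense the construction of [5] is nearly optimal.

The lower bound applies to any c.e. set of locally complete programs, however it is obtained. In the same interval setting, it therefore limits sound proof systems, terminating languages and exact analyzers (Corollary 9).

Finally, we show how much of the wait can be removed. For infinite decidable preconditions, any delay with a computable bound fixed in advance can be eliminated (Theorem 11). For intervals this yields a speed-up theorem: every covering extends to one in which all programs for a certain linear-time function can be accelerated, on almost all spurious inputs, by a prescribed computable amount (Theorem 12).

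### 1.3 Related works

The closest work is [5], which builds on the global completeness classes of [8]. The dependence of an analysis on program text is studied in [3], and [9] proves impossibility results for compiling programs so that their analysis is the best possible. These works concern computability. We know of no earlier lower bound on the running time of a covering.

Hartmanis [11] studies the difference between true and provable running times, and Young [18] studies optimization among provably equivalent programs. Our lower bound requires no proof of equivalence or of a time bound. It applies to every program that is certified locally complete and happens to compute the function.

Our techniques come from abstract complexity theory. Almost-everywhere diagonalization is due to Rabin [16] and Blum [1], and Theorem 12 follows the pattern of Blum's speed-up theorem (see the survey [7]). The slowly increasing counter in Definition 5 is a form of Ladner's delayed diagonalization [13]. Theorem 7 combines Levin's time sharing [15] with a choice of budget reminiscent of the gap theorem [2]. Switching to a default function after a detected violation, as in Theorem 11, is the usual way to enumerate a complexity class [2,14].

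## 2 Preliminaries

### 2.1 Programs and running time

We write $\omega$ for the natural numbers. "Almost all" means all but finitely many. The data domain $\mathbb D$ is an infinite decidable set of strings, ordered by length and then lexicographically. Integers are written in binary, and $|x|$ always denotes length. For a partial function $f$, the set $f(X)$ consists of the values that $f$ takes on $X$. Functions called computable are total. For basic recursion theory see [17].

Programs are deterministic Turing machines with any finite number of tapes. Program $e$ computes $\varphi_e$, whose domain is $W_e$. Two programs are *equivalent* if they compute the same partial function. The running time $\Phi_e(x)$ is the number of steps plus $|x|+2$, and is infinite if $x\notin W_e$. It bounds the lengths of the input and the output, and only finitely many $x$ satisfy $\Phi_e(x)\le t$. Constants in $O(\cdot)$ may depend on programs but never on inputs.

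We use two standard facts.

- **(M1)** A fixed number of fixed machines can run in lockstep with constant-factor overhead. Using spare tapes, a machine can count its steps and obtain the current count $t$ in unary in $O(t)$ further steps.
- **(M2)** There is a machine $U$ that computes $\varphi_c(x)$ from $(c,x)$ within $\kappa_c\,\Phi_c(x)\log\Phi_c(x)$ steps, where $\kappa_c$ depends only on $c$ [12].

### 2.2 Abstract interpretation

We identify an abstract domain $A$ with a monotone, extensive and idempotent operator $\rho$ on the c.e. subsets of $\mathbb D$. We call $A$ *effective* if:

- it is continuous, that is, $\rho(X)$ is the union of the sets $\rho(F)$ for finite $F\subseteq X$; and
- $v\in\rho(F)$ is decidable, given $v$ and a list of the finite set $F$.

The second condition is the test performed by the covering program in [5]. Intervals, octagons, constants, congruences and affine equalities over the integers are all effective.

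**Throughout, $A$ is effective, $I$ is c.e., and $J\triangleq\rho(I)$ is decidable.** We call the set $G\triangleq J\setminus I$ of spurious inputs the *gap*. The local completeness class is

$$\mathbb C(A,I)\triangleq\{e\mid \rho(\varphi_e(I))=\rho(\varphi_e(J))\}.$$

We call its members, and the functions they compute, *complete*. The closure laws give

$$e\in\mathbb C(A,I)\iff \varphi_e(G)\subseteq\rho(\varphi_e(I)).\tag{1}$$

For $x\in J\cap W_e$, a *witness* for $(e,x)$ is a finite set $Y\subseteq I\cap W_e$ with $\varphi_e(x)\in\rho(\varphi_e(Y))$. By continuity, $e$ is complete exactly when every such $x$ has a witness. When a witness exists, dovetailing finds one, uniformly in $e$ and $x$.

The cancellation $\mathsf{can}(e)$ of [5] computes $\varphi_e(x)$ and, if $x\in J$, searches for a witness before returning the result. It is always complete, and it is equivalent to $e$ when $e$ is complete.

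## 3 Coverings with computable overhead

In this section we characterize the domains and preconditions for which some covering keeps running times under control.

**Definition 1.** A *certified family* is a c.e. subset $\mathcal C$ of $\mathbb C(A,I)$. It is a *covering* if every complete program has an equivalent in $\mathcal C$. A covering has *overhead* $h:\omega\to\omega$ if every complete $e$ has an equivalent $c\in\mathcal C$ with $\Phi_c(x)\le h(\Phi_e(x))$ for almost all $x\in W_e$.

We do not require $c$ to be computable from $e$, and we do not restrict its size. In proving lower bounds we may add the nowhere-defined program to $\mathcal C$, so we always assume a computable listing $\mathcal C=\{c_0,c_1,\dots\}$.

**Definition 2.** An *ascending sequence* of $A$ is an infinite sequence $v_0,v_1,\dots$ in $\mathbb D$ with $v_n\notin\rho(\{v_0,\dots,v_{n-1}\})$ for all $n$.

A computable ascending sequence exists exactly when there is a computable sequence of finite sets $F_n$ with $\rho(F_0)\subsetneq\rho(F_1)\subsetneq\cdots$.

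**Theorem 3.** *$\mathbb C(A,I)$ has a covering with computable overhead if and only if $I$ is finite, or $G$ is finite, or $A$ has no computable ascending sequence. More precisely:*

*(a) If one of these conditions holds, there is a covering in which every complete $e$ has an equivalent that runs in time $O(\Phi_e(x))$ plus the time for two tests: $x\in J$, and $\varphi_e(x)\in\rho(F)$ for a finite set $F$ depending only on $e$.*

*(b) If none holds, then for every certified family $\mathcal C$ and every computable $h$ there is a total complete program $e$ such that every $c\in\mathcal C$ equivalent to $e$ satisfies*

$$\Phi_c(x)>h(\Phi_e(x))\quad\text{for almost all }x\in G.$$

*Proof.* (a) Suppose first that $G$ is finite, so that $I$ is decidable. Enumerate the pairs $(\sigma,e)$ in which $e$ is any program and $\sigma$ is a finite function with $\sigma(G)\subseteq\rho(\sigma(I))$. To each pair associate the program that returns $\sigma(x)$ on $\mathrm{dom}(\sigma)$, diverges on $G\setminus\mathrm{dom}(\sigma)$, and runs $e$ elsewhere. This program is complete by (1).

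If $e$ is complete, choose a witness for each point of $G\cap W_e$. Let $\sigma$ be the restriction of $\varphi_e$ to the union of $G$ and these witnesses. The associated program is equivalent to $e$ and runs in time $O(\Phi_e)$.

Suppose next that $I$ is finite or that $A$ has no computable ascending sequence. Then every $e$ has a finite $Y\subseteq I\cap W_e$ with

$$\rho(\varphi_e(Y))=\rho(\varphi_e(I)).\tag{2}$$

This is clear for finite $I$. In the other case, if no such $Y$ existed, we could compute an ascending sequence by taking $v_n$ to be the first enumerated element of $\varphi_e(I)$ outside $\rho(\{v_0,\dots,v_{n-1}\})$.

Enumerate the pairs $(\sigma,e)$ with $\sigma$ finite and $\mathrm{dom}(\sigma)\subseteq I$, and let $F$ be the range of $\sigma$. The associated program returns $\sigma(x)$ on $\mathrm{dom}(\sigma)$. Elsewhere it computes $v=\varphi_e(x)$, returns $v$ if $x\notin J$ or $v\in\rho(F)$, and otherwise diverges. Its outputs on $J$ lie in $\rho(F)$ and its outputs on $I$ include $F$, so it is complete. If $e$ is complete and $\sigma$ is the restriction of $\varphi_e$ to a set $Y$ satisfying (2), the program is equivalent to $e$ and has the stated running time.

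Let $d(t)$ be the largest time taken by the two tests when $x$, $v$ and the list $F$ have length at most $t$. Since $\Phi_e(x)$ exceeds any constant for almost all $x$, both coverings have the computable overhead $h(t)=t\,(t+d(t))$.

(b) Fix a computable ascending sequence $(v_n)$. Given a program $e$ as a parameter, we enumerate the graph of a function $f$. Put $f(x)=v_0$ outside $J$. For $n=1,2,\dots$, round $n$ has three steps.

1. Let $x_n$ be the least element of $J$ at which $f$ is still undefined. Set $f(x_n)=v_n$.
2. Compute $t_n=h(\Phi_e(x_n))$. For each $j<n$ with $\Phi_{c_j}(x_n)\le t_n$, find a witness $Y$ for $(c_j,x_n)$. Set $f(y)=v_0$ at every $y\in Y$ where $f$ is still undefined.
3. Find $y\in I$ at which $f$ is still undefined. Set $f(y)=v_n$.

By the recursion theorem, choose $e$ with $\varphi_e=f$.

Every round terminates. Steps 1 and 3 succeed because $I$ is infinite and only finitely many points of $J$ have been used. After step 1, $\varphi_e(x_n)$ is defined, so $t_n$ can be computed. The searches in step 2 succeed because each $c_j$ is complete. The choice of $x_n$ then makes $f$ total.

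Steps 2 and 3 assign values only to points of $I$. Hence every point of $G$ is some $x_n$. Its value $v_n$ belongs to $f(I)$ by step 3, so $e$ is complete.

Now suppose that $\varphi_{c_j}=f$, $n>j$, $x_n\in G$ and $\Phi_{c_j}(x_n)\le t_n$. Let $Y$ be the witness found for $c_j$ in round $n$. At the end of step 2, $f$ is defined on all of $Y$, and $x_n$ is the only point with a value outside $\{v_0,\dots,v_{n-1}\}$. Since $Y\subseteq I$, we have $x_n\notin Y$. Thus

$$v_n=f(x_n)\in\rho(f(Y))\subseteq\rho(\{v_0,\dots,v_{n-1}\}),$$

a contradiction. This proves (b). As $G$ is infinite, (b) excludes every computable overhead. Q.E.D.

**Example 4.** Constants, congruences and affine equalities satisfy the ascending chain condition, so (a) applies to them at every c.e. precondition. Intervals have the ascending sequence $v_n=n$, and octagons have $v_n=(n,0,\dots,0)$. For these two domains, (b) applies whenever $I$ and $G$ are both infinite.

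## 4 The cost of covering for intervals

The program in Theorem 3(b) may itself be slow, and that theorem does not compare the lower bound with the cost of cancellation. We now settle both points for the interval domain $\mathsf{Int}$. Here $\mathbb D=\mathbb Z$, and $\rho(X)$ is the least interval containing $X$.

### 4.1 A lower bound for linear-time functions

**Definition 5.** A precondition $I\subseteq\omega$ is *standard* if it contains $0$, is decidable in linear time, and both $I$ and $\omega\setminus I$ are infinite. In this case $J=\omega$ and $G=\omega\setminus I$.

A *clock* is a machine $M$ without input that emits signals, called *ticks*, at infinitely many steps $1\le b_1<b_2<\cdots$. It determines the function

$$f_M(x)\triangleq\begin{cases}\text{the number of }n\text{ with }b_n\le|x| &\text{if }x\in I\setminus\{0\},\\ x&\text{otherwise.}\end{cases}$$

The even natural numbers are standard. On the gap, $f_M$ is simply the identity. The clock controls how long an input from $I$ must be to justify a given output.

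**Lemma 6.** *Let $I$ be standard and $M$ a clock. Then $f_M$ is computed by a complete linear-time program $e_M$. For $n\ge1$ and $y\in I$,*

$$f_M(y)\ge n\iff y\ne0\text{ and }|y|\ge b_n.\tag{3}$$

*Proof.* The program tests whether $x\in I\setminus\{0\}$. If so, it runs $M$ for $|x|$ steps and counts the ticks in binary, at constant amortized cost per tick. Otherwise it copies $x$. Equivalence (3) follows from the definition. The set $f_M(I)\subseteq\omega$ contains $0$ and is unbounded. Hence $\rho(f_M(I))=\omega\supseteq f_M(G)$, and (1) applies. Q.E.D.

We build a clock that postpones its $n$-th tick whenever it sees a certified program return $n$ on input $n$. That program must eventually justify its output. It then does so on an input that is too short for it to agree with $f_M$.

**Theorem 7.** *Let $I$ be standard, let $\mathcal C\subseteq\mathbb C(\mathsf{Int},I)$ be a certified family, and let $T:\omega\to\omega$ be computable. There is a clock $M$ such that every $c\in\mathcal C$ computing $f_M$ satisfies, for almost all $n\in G$,*

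$$\Phi_c(n)>T(n)\qquad\text{and}\qquad b_n=O\big(\Phi_c(n)\log\Phi_c(n)\big).$$

*Proof.* Let $P$ be a fixed machine that works on a pair $(c,n)$ in two stages.

- *Simulation.* Run $U$ on $(c,n)$.
- *Search.* If the result differs from $n$, halt. Otherwise find $y\in I$ with $\varphi_c(y)\ge n$ by dovetailing, write $y$ out in full, and halt.

Let $c$ be complete and $n\in\omega$. If $\varphi_c(n)=n$, then $n$ lies in the least interval containing $\varphi_c(I)$, so the required $y$ exists. Therefore $P(c,n)$ either stays in the simulation stage forever or halts.

The clock works in phases $n=1,2,\dots$. Phase $n$ is as follows.

1. Write down the pairs $(c_j,n)$ for $j<n$. Compute $T(n)$ and idle for at least $nT(n)^2$ steps. Set $s$ to the number of steps that $M$ has made so far.
2. For each $j<n$, run $P(c_j,n)$ from the beginning for at most $\lfloor s/2^j\rfloor$ steps.
3. If one of these runs was interrupted in its search stage, double $s$ and return to step 2.
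4. Put $s_n=s$, idle for $s_n$ steps, and tick.

Every phase terminates, because for large $s$ each of the $n$ runs has halted or is in a simulation that never ends. Thus $M$ is a clock.

One execution of steps 2 and 3 takes $O(s)$ steps, with a constant independent of $n$. Indeed, $P$ is a fixed machine, and the budgets sum to at most $2s$. The budgets are obtained by repeatedly halving a unary counter. The list of pairs has length at most $s$, and erasing work tapes costs a constant times the cost of writing them. Since $s$ doubles each time, and its initial value accounts for all earlier work, there is a constant $K_0$ with

$$nT(n)^2\le s_n<b_n\le K_0s_n\qquad(n\ge1).\tag{4}$$

Suppose that $c=c_j$ computes $f_M$, and let $n\in G$ with $n>j$. Consider the last run of $P(c_j,n)$ in phase $n$. By step 3, it was not interrupted in its search stage.

Nor did it halt. Since $\varphi_c(n)=n$, it would have written some $y\in I$ with $f_M(y)=\varphi_c(y)\ge n$. Then $|y|\le s_n<b_n$, contradicting (3).

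The run was therefore still simulating. By (M2),

$$\lfloor s_n/2^j\rfloor\le\kappa_c\,\Phi_c(n)\log\Phi_c(n).$$

So $s_n\le K_1\Phi_c(n)\log\Phi_c(n)$, where $K_1=2^j(\kappa_c+1)$. With (4), this gives the bound on $b_n$. It also gives $nT(n)^2\le K_1\Phi_c(n)^2$, whence $\Phi_c(n)>T(n)$ as soon as $n>K_1$. Q.E.D.

### 4.2 Cancellation is nearly optimal

The order in which cancellation searches for witnesses is left unspecified in [5]. Suppose that $I$ is standard and contains all the numbers $y_k=2^{2^k}$, as the even natural numbers do. We then let $\mathsf{can}(e)$ run two searches in lockstep, stopping when either succeeds.

The first is any exhaustive search. The second has stages $m=0,1,\dots$. Stage $m$ runs $e$ for at most $2^m$ steps on each of $0,y_0,\dots,y_m$. It succeeds if one result is at most $\varphi_e(x)$ and one is at least $\varphi_e(x)$. This order is fixed once and for all, and does not change the function computed by $\mathsf{can}(e)$.

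**Corollary 8.** *Let $I$ be standard and contain every $2^{2^k}$. For every covering $\mathcal C$ of $\mathbb C(\mathsf{Int},I)$ and every computable $T$, there is a complete linear-time program $e$ such that every equivalent $c\in\mathcal C$ satisfies, for almost all $n\in G$,*

$$\Phi_c(n)>T(n)\qquad\text{and}\qquad\Phi_{\mathsf{can}(e)}(n)=O\big(\Phi_c(n)\log\Phi_c(n)\big).$$

*Proof.* Take $e=e_M$, with $M$ from Theorem 7. It suffices to show that $\Phi_{\mathsf{can}(e)}(n)=O(b_n)$ for $n\in G$.

Choose $k$ with $b_n\le2^k<2b_n$. By (3), $\{0,y_k\}$ is a witness for $(e,n)$. Since $e$ runs in linear time, the second search succeeds by a stage $m^*$ with $2^{m^*}=O(b_n)$.

The inputs at stage $m$ have total length $O(2^m)$. Again because $e$ runs in linear time, stage $m$ costs $O(2^m+(m+1)|n|)$, including the comparisons. Summing over $m\le m^*$ and using $n\le b_n$ gives $O(b_n)$. Q.E.D.

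The logarithm comes only from the universal machine in (M2).

### 4.3 Proof systems, terminating languages and analyzers

Theorem 7 does not require $\mathcal C$ to be a covering, so it applies to other ways of guaranteeing precision.

**Corollary 9.** *Consider $\mathsf{Int}$ with a standard precondition $I$.*

*(i) Fix a sound proof system for completeness whose theorems are c.e., and a computable $T$. There is a complete linear-time function all of whose provably complete programs exceed time $T$ on almost all of $G$.*

*(ii) No c.e. set of total complete programs computes all complete linear-time functions. In particular, no c.e. set of programs computes exactly the complete polynomial-time functions.*

*(iii) Let $\mathcal S$ be a c.e. set of programs. Suppose that an algorithm, given any $c\in\mathcal S$, returns the exact interval $\rho(\varphi_c(I))$, described as empty or by its endpoints in $\mathbb Z\cup\{\pm\infty\}$. Then some complete linear-time function has no program in $\mathcal S$.*

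*Proof.* (i) The provably complete programs form a certified family.

(ii) Apply Theorem 7 to a listing $c_0,c_1,\dots$ of the set, with the computable function $T(n)=\max_{j\le n}\Phi_{c_j}(n)$. No $c_j$ can compute $f_M$.

(iii) For each $c\in\mathcal S$ on which the algorithm returns $[0,+\infty)$, let $c'$ run $c$ on inputs from $I$ and return all other inputs unchanged. By (1), the programs $c'$ form a certified family. Each runs in time $O(|n|)$ on $n\in G$. Apply Theorem 7 to this family with $T(n)=n$. If some $c\in\mathcal S$ computed $f_M$, the algorithm would return $[0,+\infty)$ on $c$, and $c'$ would also compute $f_M$. This contradicts the time bound. Q.E.D.

Termination behaves differently from completeness in (i). Every linear-time function has an evidently terminating linear-time program, obtained by attaching a step counter. Part (ii) says that the complete functions and the polynomial-time functions can each be enumerated, while their intersection cannot. Part (iii) limits the use of coverings for code repair: in this setting no terminating interval analyzer is exact on an entire covering.

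## 5 Faster coverings and speed-up

The hard function in Theorem 7 must depend on the family, since any one complete program can be added to a covering. We now show that much more can be added. In this section $I$ is infinite and decidable.

### 5.1 Removing a bounded wait

Put $\mathrm{Out}_e(s)\triangleq\{\varphi_e(y)\mid y\in I,\ \Phi_e(y)\le s\}$. This finite set is computable from $e$ and $s$.

**Definition 10.** Let $H:\omega\to\omega$. A program $e$ is *$H$-prompt* if

$$\varphi_e(x)\in\rho\big(\mathrm{Out}_e(H(\Phi_e(x)))\big)\quad\text{for almost all }x\in J\cap W_e.$$

Such a program can be allowed to release its outputs before they are justified. If the justification fails to arrive, we restore completeness by changing the outputs on longer inputs.

**Theorem 11.** *Let $A$ be effective and let $I$ be infinite and decidable.*

*(a) For every certified family there is a computable $H$ such that all its members are $H$-prompt.*

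*(b) For every computable $H$ there is a covering $\mathcal C_H$ in which every complete $H$-prompt program $e$ has an equivalent with running time $O(\Phi_e)$.*

*Proof.* (a) Let $H(t)$ be the least $s$ such that $\varphi_{c_j}(x)\in\rho(\mathrm{Out}_{c_j}(s))$ for all $j\le t$ and all $x\in J$ with $\Phi_{c_j}(x)\le t$. These finitely many pairs $(j,x)$ can be listed from $t$, and each has a witness. So $H$ is computable. For fixed $j$, almost all $x$ have $\Phi_{c_j}(x)\ge j$, so $c_j$ is $H$-prompt.

(b) For a program $e$ and $k\in\omega$, consider the condition

$$\varphi_e(x)\in\rho\big(\mathrm{Out}_e(k+H(\Phi_e(x)))\big)\quad\text{for all }x\in J\cap W_e.\tag{5}$$

It implies that $e$ is complete. Conversely, a complete $H$-prompt program satisfies (5) for some $k$, because its finitely many exceptional inputs have witnesses. Failure of (5) is semidecidable, so we can effectively construct a machine $N_{e,k}$, without input, that halts exactly when (5) fails.

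Since $I$ is infinite and decidable, there is a computable $\pi:\mathbb D\to\mathbb D$ taking every value at infinitely many points of $I$. On input $x$, let the program $c(e,k)$ run $e$ and $N_{e,k}$ in lockstep. It returns $\pi(x)$ if $N_{e,k}$ halts within $\Phi_e(x)\le\infty$ steps, and otherwise behaves as $e$.

If (5) holds, $c(e,k)$ is equivalent to $e$, hence complete, and it runs in time $O(\Phi_e)$ by (M1). If (5) fails, $N_{e,k}$ halts after some number $m$ of steps. Then $c(e,k)$ agrees with $\pi$ whenever $|x|\ge m$. It maps $I$ onto $\mathbb D$, so it is complete in this case too.

Let $\mathcal C_H$ consist of all the programs $c(e,k)$ and $\mathsf{can}(e)$. Q.E.D.

For example, take $H$ to dominate every primitive recursive function. Then one covering runs, with constant-factor overhead, every complete program that is prompt with some primitive recursive bound.

### 5.2 A linear-time function with no fastest certified program

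A covering that contains $\mathcal C_H$ can shorten a long wait repeatedly without ever eliminating it.

**Theorem 12.** *Let $I$ be standard and let $r:\omega\to\omega$ be computable. There is a computable $H$ with the following property. For every covering $\mathcal C\supseteq\mathcal C_H$ of $\mathbb C(\mathsf{Int},I)$, there is a complete linear-time function $f$ such that for every $c\in\mathcal C$ computing $f$, some $c'\in\mathcal C$ computes $f$, runs in linear time outside $G$, and satisfies*

$$r(\Phi_{c'}(n))<\Phi_c(n)\quad\text{for almost all }n\in G.$$

*Proof.* We may assume that $r$ is nondecreasing. Fix a machine $Q$ that, given $c$, $n$ and $t$, decides whether

$$\Phi_c(n)\le r(t^2)\quad\text{and}\quad\varphi_c(n)=n.\tag{6}$$

Choose a computable nondecreasing $R$ such that, for all $t$:

- $R(t)\ge t^2$;
- $R(t)$ bounds the time of $Q$ on $(c,n,t)$ whenever $c$ and $n$ have length at most $t$;
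- some nonzero $y\in I$ has $t\le|y|\le R(t)$.

Write $R^{(k)}$ for the $k$-fold iterate of $R$, and put $H(t)=R^{(t)}(t)$. This function is nondecreasing, satisfies $H(t)\ge t$, and depends only on $r$ and $I$.

Given $\mathcal C=\{c_0,c_1,\dots\}\supseteq\mathcal C_H$, we build a clock $M$ that keeps a finite set of *discarded* indices, initially empty. Phase $n\ge1$ writes down $n$ and $c_0,\dots,c_{n-1}$. It then does the following for $j=n-1,n-2,\dots,0$, in this order.

1. Signal a *checkpoint*, and let $t=\tau(n,j)$ be the current time.
2. If $j$ is not discarded, use $Q$ to test (6) for $(c_j,n,t)$.
3. If that test was made and succeeded, find and write out $y\in I$ with $\varphi_{c_j}(y)\ge n$, and discard $j$.

The phase ends with a tick. The search in step 3 terminates because $c_j$ is complete, so $M$ is a clock. Put $f=f_M$.

If $j$ is discarded in phase $n$, the input $y$ found there has $|y|<b_n$. By (3), $f(y)<n\le\varphi_{c_j}(y)$, so $c_j$ does not compute $f$.

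Now fix $c=c_j$ computing $f$, and write $\tau_n=\tau(n,j)$. Note that $\tau_n\ge n$. The index $j$ is never discarded, so

$$\Phi_c(n)>r(\tau_n^2)\quad\text{for all }n\in G\text{ with }n>j.\tag{7}$$

Let $p$ be the following program for $f$. On $n\in G$ with $n>j$, it runs $M$ up to time $\tau_n$ and then returns $n$. On other inputs it runs $e_M$. It recognizes time $\tau_n$ by counting $n-1$ ticks and then $n-j$ checkpoints. Thus $p$ takes linear time outside $G$, and

$$\tau_n\le\Phi_p(n)=O(\tau_n)\quad\text{for }n\in G,\ n>j.$$

We claim that $p$ is $H$-prompt. Inputs from $I$ witness themselves, since $H(t)\ge t$. So let $n\in G$ be large. Each index is discarded at most once, so no index $\le j$ is discarded in phase $n$.

From time $\tau_n$ on, the phase therefore consists of $j+1$ iterations without a search. An iteration starting at time $t\ge\tau_n$ takes $O(R(t))$ steps, including bookkeeping. As $n$ is large, it ends by time $R(t)^2\le R^{(2)}(t)$. Hence

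$$b_n\le R^{(2j+2)}(\tau_n).$$

Choose a nonzero $y\in I$ with $b_n\le|y|\le R(b_n)$. By (3), $\{0,y\}$ is a witness for $(p,n)$. For large $n$, the program $p$ halts on both $0$ and $y$ within time

$$R^{(2)}(b_n)\le R^{(2j+4)}(\tau_n)\le H(\tau_n)\le H(\Phi_p(n)).$$

This proves the claim.

By Theorem 11(b), some $c'\in\mathcal C_H\subseteq\mathcal C$ computes $f$ in time $O(\Phi_p)$. It takes linear time outside $G$, and $\Phi_{c'}(n)\le\tau_n^2$ for almost all $n\in G$. Together with (7), this gives the required inequality. Q.E.D.

Every covering extends to one of this kind, by taking its union with $\mathcal C_H$. For $r(t)=2^t$, every program for $f$ in the extended covering can be made exponentially faster on almost all of the gap, any number of times, without leaving the covering. Among unrestricted programs, $f$ has the asymptotically optimal program $e_M$.

## 6 Conclusion

A covering keeps every locally complete function, but it need not keep any efficient program for it. For effective domains and c.e. preconditions with decidable abstraction, we characterized when the loss of time can be computably bounded. For intervals at the even natural numbers, the loss already affects linear-time functions. There, the wait for a witness in the construction of Carpenter and Giacobazzi is necessary in the worst case, up to a logarithmic factor and for the search order of Section 4.2.

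The positive results identify two settings in which efficient coverings exist. Under the finiteness conditions of Theorem 3, a finite table of executions replaces the search. When a computable bound on the delay is known, Theorem 11 removes the wait at constant-factor cost.

We leave two questions open. The first is whether the logarithmic factor in Corollary 8 can be removed on multitape machines. The second is what replaces Theorem 3 when membership in the closure of a finite set is only uniformly semidecidable.
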